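\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\e}{\mathrm{e}}
\newcommand{\bA}{\boldsymbol{A}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\by}{\boldsymbol{y}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbf{E}}
\newcommand{\Suc}{\mathbb{S}_{\mathrm{comp}}}
\DeclareMathOperator{\spark}{spark}

\begin{document}
\title{A Short Proof of the Recovery Guarantee for Confined Orthogonal Matching Pursuit}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Confined orthogonal matching pursuit~(OMP) reconstructs a $K$-sparse signal $\bx\in\mathbb{R}^n$ from $\by=\bA\bx$ after discarding every column of the binary matrix $\bA$ that meets a zero measurement. Zhao, Wen, Yang, and Ma showed that, for a random matrix with $d$ ones per column, $m=2\e K\ln(n-K)$ measurements recover a confined signal with probability at least $1-\frac{1}{n-K}$. They assume that the spark of $\bA$ exceeds $K$, and they support this assumption by a singularity theorem for sparse random matrices. In this paper, we obtain the same guarantee from one union bound, without the spark assumption. Recovery succeeds if every column has a one outside the rows met by the earlier support columns. Overlaps among the support columns make this condition harder for them and easier for all other columns, and a counting identity shows that the gain covers the loss. The proof uses no external result.
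\end{abstract}

\section{Introduction}
Compressed sensing~(CS)~\cite{CT,Donoho} studies the recovery of a signal $\bx\in\mathbb{R}^n$ with $K$ nonzero entries from the linear model
\begin{equation}\label{equ:model}
\by=\bA\bx,
\end{equation}
where $\bA$ is a known $m\times n$ matrix and $m<n$. A standard greedy method is the OMP algorithm~\cite{TG}, which alternates between selecting a column and solving a least squares problem.

When $\bA$ is sparse and binary, many columns can be ruled out in advance because they meet a zero measurement. In group testing, this rule goes back to Kautz and Singleton~\cite{KS} and was analyzed for random designs by Chan et al.~\cite{Chan}. In CS, it appears in Sudocodes~\cite{Sudo}, in the recovery of nonnegative signals~\cite{Kha}, and in pooled testing~\cite{Ghosh}.

In~\cite{ZWYM}, Zhao et al.\ combined the rule with OMP and called the result the confined OMP algorithm. They took $\bA$ to be a \emph{random combinatorial matrix}: its columns are independent, and each is the indicator vector of a uniformly random set of $d$ rows. Their main result is a lower bound on the recovery probability~\cite[Theorem~4]{ZWYM}, together with the resulting number of measurements~\cite[Theorem~5]{ZWYM}.

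Such a guarantee has two parts. The first is that only the support of $\bx$ survives the elimination. This part is well understood in group testing. Aldridge et al.~\cite[Eq.~(3)]{AJS} gave a product formula for its conditional probability when the ones are placed with replacement. The shortest argument we know is a union bound over the columns outside the support, as used by Gandikota et al.~\cite{GGJZ}. The second part is that the surviving columns are linearly independent, so that least squares returns the correct values. This part does not arise in group testing. In~\cite{ZWYM}, it is taken as the premise $\spark(\bA)>K$, which is justified asymptotically through the singularity theorem of Ferber et al.~\cite{FKS}. Does the second part need an argument of its own?

It does not. The estimate that removes the false columns also makes the true columns triangular, and applying it to both kinds of columns costs nothing in the final bound. Our contributions are the following.
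\begin{itemize}
\item We prove the measurement bound of~\cite{ZWYM}, with the same constants and over its whole parameter range, from one union bound and one counting identity. The spark premise is removed (Theorem~\ref{thm:main} and Corollary~\ref{cor:m}).
\item We read off the probability bound of~\cite[Theorem~4]{ZWYM} from the same setup, and we give an explicit error term that can replace its premise (Theorem~\ref{thm:exact}).
\end{itemize}

Sec.~\ref{sec:alg} recalls the algorithm and gives a deterministic condition for success. Sec.~\ref{sec:analysis} states the recovery bounds, Sec.~\ref{sec:compare} compares the argument with earlier ones, and Sec.~\ref{sec:concl} concludes.

\emph{Notation:} we write $[n]=\{1,\ldots,n\}$ and assume throughout that $1\leq K<n$ and $1\leq d\leq m<n$. The support of $\bx$ is $\Omega$. The $j$-th column of $\bA$ is $\bA_j$, and its support is $C_j\subseteq[m]$. A set used as a subscript selects columns of a matrix or entries of a vector. The condition $\spark(\bA)>K$ means that every $K$ columns of $\bA$ are linearly independent.

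\section{The Algorithm}\label{sec:alg}
This section recalls the definitions of~\cite{ZWYM} and introduces the one notion that the proofs need.

\subsection{The Confined Set}
\begin{definition}[The confined set]
The confined set is $\Gamma=\{j\in[n]: y_i\neq0\text{ for all }i\in C_j\}$.
\end{definition}

In~\cite{ZWYM}, the test $y_i\neq0$ is written as $|y_i|>\epsilon$ with $\epsilon\to0$. For each $\by$, the two tests agree once $\epsilon$ is small enough, so the limiting probabilities are the ones studied here.

\begin{definition}[The confined signal]
A signal with $K$ nonzero entries is confined if these entries $X_1,\ldots,X_K$ are independent and identically distributed and, for each $\ell\in[K]$, $\PP\{-\epsilon<X_1+\cdots+X_\ell\leq\epsilon\}\to0$ as $\epsilon\to0$.
\end{definition}

This limit equals $\PP\{X_1+\cdots+X_\ell=0\}$. Hence, with probability 1,
\begin{equation}\label{equ:nocancel}
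\sum_{k\in T}x_k\neq0\quad\text{for every nonempty }T\subseteq\Omega.
\end{equation}
The signal is drawn independently of $\bA$. We therefore condition on it and treat $\bx$ as a fixed vector satisfying~(\ref{equ:nocancel}). After relabeling the columns, $\Omega=[K]$.

\begin{definition}[The covered column]
For $j\in[n]$, let
\[
U_j=\bigcup_{k\in\Omega,\ k<j}C_k
\]
be the set of rows met by the earlier support columns. Column $j$ is covered if $C_j\subseteq U_j$.
\end{definition}

For all $j>K$, the set $U_j$ equals $U=C_1\cup\cdots\cup C_K$.

\begin{lemma}\label{lem:det}
The support of $\by$ is $U$. Furthermore:
\begin{itemize}
\item[(a)] $\Gamma=\Omega$ if and only if no column $j>K$ is covered;
\item[(b)] $\bA_\Omega$ has rank $K$ if no column $j\leq K$ is covered.
\end{itemize}
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{app:det}.
\end{IEEEproof}

\subsection{Confined OMP Algorithm}\label{sec:comp}
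Given $\by$, $\bA$, and $K$, the algorithm proceeds as follows.
\begin{itemize}
\item (\textbf{Preprocessing}) Compute $\Gamma$. If $|\Gamma|=K$, return a least squares solution of~(\ref{equ:model}) supported on $\Gamma$.
\item (\textbf{Iteration}) Otherwise, run at most $K$ steps of OMP within $\Gamma$. Each step adds an unused column having the largest absolute inner product with the residual, and then refits $\by$ on the selected columns.
\end{itemize}
Let $\Suc$ be the event that the output is $\bx$. If $\Gamma=\Omega$ and $\bA_\Omega$ has rank $K$, then $\Suc$ occurs. Indeed, the algorithm stops at preprocessing, and $\bx_\Omega$ is the only vector with zero residual.

\section{Analysis of the Algorithm}\label{sec:analysis}
We first relate the sparsity of $\by$ to the overlaps among the support columns, and then bound the recovery probability. Since $C_j$ is a uniform $d$-subset of $[m]$ independent of $U_j$,
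\begin{equation}\label{equ:cover}
\PP\{j\text{ is covered}\mid U_j\}=\frac{\binom{|U_j|}{d}}{\binom{m}{d}}\leq\left(\frac{|U_j|}{m}\right)^d.
\end{equation}
The inequality is trivial if $|U_j|<d$. Otherwise, it follows from $\frac{|U_j|-z}{m-z}\leq\frac{|U_j|}{m}$ for $0\leq z<d$. We write
\[
\rho=\frac{Kd}{m},\qquad u_j=\frac{\EE[|U_j|]}{m},\qquad s=u_1+\cdots+u_K,
\]
and note that $|U_j|/m\leq\rho$ always holds.

\subsection{The Sparsity of $\by$}
Let $\nu=|U|$ be the number of nonzero entries of $\by$.

\begin{lemma}[The expectation of $\nu$]\label{lem:count}
It holds that $\EE[\nu]=Kd-ds$. Equivalently, $u_j=\rho-ds/m$ for every $j>K$.
\end{lemma}
\begin{IEEEproof}
Counting the new rows of each support column gives $\nu=\sum_{k=1}^K(d-|C_k\cap U_k|)$. Each row of $U_k$ lies in $C_k$ with probability $d/m$, so $\EE[|C_k\cap U_k|]=du_k$.
\end{IEEEproof}

\subsection{Analysis of Confined OMP in the Noiseless Linear System}
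The following Theorem contains the probability bounds of~\cite[Theorem~4 and Corollary~4]{ZWYM}.

\begin{theorem}[Recovery probability of confined OMP]\label{thm:exact}
In~(\ref{equ:model}), let $\bA$ be a random combinatorial matrix of column degree $d$, and let $\bx$ be a confined signal with $|\Omega|=K$. With probability at least
\begin{equation}\label{equ:pi}
\pi_K=\EE\left[\left(1-\frac{\binom{\nu}{d}}{\binom{m}{d}}\right)^{n-K}\right],
\end{equation}
confined OMP recovers $\bx$ provided that $\spark(\bA)>K$. Precisely, $\PP\{\Gamma=\Omega\}=\pi_K$, and on this event $\spark(\bA)>K$ implies $\Suc$. If $K\leq m/d$, then $\pi_K\geq(1-\rho^d)^{n-K}$. Without any premise on the spark,
\begin{equation}\label{equ:err}
\PP\{\Suc\}\geq\pi_K-(K-1)\rho^d.
\end{equation}
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:exact}.
\end{IEEEproof}

\emph{Remark~1:} The spark premise has the same role here as in the proof in~\cite{ZWYM}: it makes the least squares solution unique, while probabilities refer to independent columns. One cannot read it as conditioning. To see this, take $K=d=2$, $n=\binom m2$, and two nonzero entries equal to 1, and let ties favor columns outside $\Omega$. Given $\spark(\bA)>2$, every pair of rows occurs as a column exactly once. The two support columns are then disjoint with probability $1-\frac{4}{m+1}$, in which case six columns tie and a wrong one is selected. The conditional recovery probability thus tends to 0 as $m\to\infty$, whereas $\pi_K\to\e^{-6}$.

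The next Theorem gives the measurement bound with neither a premise nor an error term. Its proof does not use Theorem~\ref{thm:exact}.

\begin{theorem}[Recovery without the spark premise]\label{thm:main}
In~(\ref{equ:model}), let $\bA$ be a random combinatorial matrix of column degree $d$, and let $\bx$ be a confined signal with $|\Omega|=K$. Then
\begin{equation}\label{equ:main}
\PP\{\Suc\}\geq1-(n-K)\left(\frac{Kd}{m}\right)^d.
\end{equation}
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:main}.
\end{IEEEproof}

\begin{corollary}[Sufficient number of measurements]\label{cor:m}
Let $c>\beta>1$. If $d\geq\frac{c\ln(n-K)}{\beta\ln\beta}$ and $m\geq\beta Kd$, then
\begin{equation}
\PP\{\Suc\}\geq1-(n-K)^{1-c/\beta}.
\end{equation}
\end{corollary}
\begin{IEEEproof}
In~(\ref{equ:main}), $(Kd/m)^d\leq\beta^{-d}\leq(n-K)^{-c/\beta}$.
\end{IEEEproof}

Equality in both hypotheses means $m=c\frac{K}{\ln\beta}\ln(n-K)$ and $d=\frac{m}{K\beta}$. This case is~\cite[Theorem~5]{ZWYM} with its spark premise deleted. For $\beta=\e$ and $c=2\e$, it gives $m=2\e K\ln(n-K)$ and
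\begin{equation}\label{equ:headline}
\PP\{\Suc\}\geq1-\frac{1}{n-K}.
\end{equation}

\emph{Remark~2:} As in~\cite[Remark~1]{ZWYM}, this value of $m$ ignores rounding. In integers, Corollary~\ref{cor:m} gives~(\ref{equ:headline}) for $d=\lceil2\ln(n-K)\rceil$ and every $m$ with $\e Kd\leq m<n$.

\begin{corollary}\label{cor:asym}
Fix $\tau>1$, $\gamma>0$, and $0<\kappa<\e^{-\tau/\gamma}/\gamma$. If $n\leq m^\tau$, $d=\lceil\gamma\ln m\rceil$, and $K\leq\kappa m/\ln m$, then $\PP\{\Suc\}\to1$ as $m\to\infty$.
\end{corollary}
\begin{IEEEproof}
Here $\rho\leq\kappa\gamma+o(1)$. By~(\ref{equ:main}), the failure probability is at most $m^{\tau+\gamma\ln(\kappa\gamma)+o(1)}$, and $\tau+\gamma\ln(\kappa\gamma)<0$.
\end{IEEEproof}

\section{Comparison With Earlier Proofs}\label{sec:compare}
\subsection{Steps That Are Removed}
The route to~(\ref{equ:headline}) in~\cite{ZWYM} begins with a convolution bound for the event $\Omega\subseteq\Gamma$ and a Markov recursion for the law of $\nu$. It then derives~(\ref{equ:pi}) and applies the inequalities of Jensen and Bernoulli. The spark premise is supported separately by~\cite[Theorem~1.2]{FKS}, which states that an $m\times m$ random combinatorial matrix is nonsingular with probability $1-o(1)$ if $\min\{d,m-d\}\geq(1+\gamma)\ln m$ for a fixed $\gamma>0$. This is the deepest ingredient, and its unspecified $o(1)$ does not yield~(\ref{equ:headline}) unconditionally.

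The proof of Theorem~\ref{thm:main} uses none of these steps. It needs only Lemma~\ref{lem:det}, the estimate~(\ref{equ:cover}), and linearity of expectation. Even the quantity $s$ is never evaluated.

\subsection{Ideas That Are Retained}
The conditional independence behind~(\ref{equ:pi}) is the argument of~\cite{AJS} and~\cite{ZWYM}, and we claim no novelty for that step. The union bound over the columns $j>K$ is standard~\cite{Chan,GGJZ}, but by itself it determines only the support. For $j\leq K$, being covered is an ordered version of the masking of one defective item by the others~\cite{JAS}. Lemma~\ref{lem:det}(b) is the familiar triangular structure behind peeling decoders such as~\cite{Sudo}.

A direct union bound over all columns would give $n-1$ in place of $n-K$ in~(\ref{equ:main}), which falls short of the bound in~\cite{ZWYM}. The step that we have not seen elsewhere is the use of Lemma~\ref{lem:count} to cancel the whole contribution of the support columns.

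\section{Conclusion}\label{sec:concl}
This paper derived the measurement bound for confined OMP from a single event, namely that no column is covered. That event identifies the support and also makes the least squares problem uniquely solvable. As a result, the bound holds at finite size, with its original constants, and needs neither a spark assumption nor a singularity theorem.

\appendices

\section{The Proof of Lemma~\ref{lem:det}}\label{app:det}
\begin{IEEEproof}
The entry $y_i$ is the sum of $x_k$ over those $k\in\Omega$ with $i\in C_k$. By~(\ref{equ:nocancel}), it is nonzero exactly when $i\in U$. Thus $\Gamma=\{j:C_j\subseteq U\}$ consists of $\Omega$ and the covered columns $j>K$, which gives~(a).

For~(b), choose a row $i_k\in C_k\setminus U_k$ for each $k\in[K]$. Row $i_k$ has a one in column $k$ and zeros in all earlier columns. Hence rows $i_1,\ldots,i_K$ of $\bA_\Omega$ form a triangular matrix with unit diagonal.
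\end{IEEEproof}

\section{The Proof of Theorem~\ref{thm:exact}}\label{app:exact}
\begin{IEEEproof}
Given $\bA_\Omega$, the $n-K$ other columns are covered independently, each with probability $\binom{\nu}{d}/\binom{m}{d}\leq\rho^d$. Lemma~\ref{lem:det}(a) therefore gives $\PP\{\Gamma=\Omega\}=\pi_K$, and $\pi_K\geq(1-\rho^d)^{n-K}$ when $\rho\leq1$.

By Sec.~\ref{sec:comp}, failure on the event $\Gamma=\Omega$ requires $\bA_\Omega$ to have rank less than $K$. This is impossible if $\spark(\bA)>K$. In general, it forces one of the columns $2,\ldots,K$ to be covered, by Lemma~\ref{lem:det}(b) and $U_1=\emptyset$. By~(\ref{equ:cover}), this has probability at most $(K-1)\rho^d$, which gives~(\ref{equ:err}).
\end{IEEEproof}

\section{The Proof of Theorem~\ref{thm:main}}\label{app:main}
\begin{IEEEproof}
We may assume that $(n-K)\rho^d<1$, since otherwise there is nothing to prove. Then $Kd<m$. Also $d\geq2$, because $d=1$ would give $(n-K)\rho=K(n-K)/m\geq(n-1)/m\geq1$. Hence
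\begin{equation}\label{equ:size}
(n-K)d=nd-Kd>2m-m=m.
\end{equation}

By Lemma~\ref{lem:det} and Sec.~\ref{sec:comp}, the algorithm can fail only if some column is covered. By~(\ref{equ:cover}) and $|U_j|/m\leq\rho$, column $j$ is covered with probability at most $\rho^{d-1}u_j$. The union bound and Lemma~\ref{lem:count} give
\begin{align*}
1-\PP\{\Suc\}&\leq\rho^{d-1}\left(s+(n-K)\Big(\rho-\frac{ds}{m}\Big)\right)\\
&=(n-K)\rho^d-\rho^{d-1}s\left(\frac{(n-K)d}{m}-1\right).
\end{align*}
The subtracted term is nonnegative by~(\ref{equ:size}), and~(\ref{equ:main}) follows.
\end{IEEEproof}

\end{document}
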